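\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bR}{\mathbf{R}}
\allowdisplaybreaks

\begin{document}
\title{The Value of Interaction in Deterministic Broadcast Channels with Cooperating Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahrami et al.\ gave a sufficient condition for sending correlated sources over a broadcast channel (BC) whose receivers exchange one pair of simultaneous messages over noisy links. We determine how much further interaction can add in the worst case, when the BC is deterministic and the sources are independent given their common part. For every number $r$ of alternating rounds, we obtain a single-letter condition that is necessary and, up to the boundary, sufficient. It also gives the capacity region with common and private messages. We show that interaction can be dispensed with after lowering the entropy of the common part by the capacity of the weaker link. This price is asymptotically tight in the worst case, even if any fixed number of rounds is kept. Moreover, $r$ rounds may need exponentially larger links than $r+1$ rounds. Already on the Blackwell channel, three rounds carry sources that no code in the model of Bahrami et al.\ can carry.
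\end{abstract}

\section{Introduction}
Han and Costa \cite{HanCosta} gave a sufficient condition, later corrected in \cite{KramerNair}, for sending correlated sources over a broadcast channel (BC). Matching necessary conditions are known in special cases. An important one is that of \textit{Markov sources}, i.e., pairs that are independent given their common part. Kramer, Liang and Shamai \cite{KLS} settled this case for semi-deterministic BCs, and Khezeli and Chen \cite{KhezeliChen} reduced it to channel coding for every BC.

Cooperation between the receivers of a BC was studied in \cite{Draper,Dabora}. For deterministic BCs, the capacity region with common and private messages is known without cooperation \cite{Han} and with cooperation in one direction \cite{LiangKramer}; see also \cite{GPK}. With links in both directions, it is known for private messages only \cite{LKK} and for degraded message sets \cite{FarsaniYu}. Repeated exchanges are not needed in any of these cases. For all three messages and two links, the best bounds we know of are those of Farsani and Yu \cite{FarsaniYu}. In their schemes each receiver speaks once, and their outer bound does not depend on the number of rounds.

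Bahrami, Razeghi, Monemizadeh and Hodtani \cite{Bahrami} brought source correlation and receiver cooperation together, by combining Han--Costa coding with estimate-and-forward over noisy links. To keep the delay small, they allow only a single step of cooperation, in which neither receiver reacts to the other. They give no necessary condition.

In this paper we measure what this restriction costs on deterministic BCs. For independent sources it costs nothing, so any loss is caused by correlation and cooperation acting together. For Markov sources we obtain three results. (i) We characterize the admissible sources, up to the boundary, for every number of alternating rounds. Layered decode-and-forward is optimal, and no estimate-and-forward step is needed. (ii) We find the worst-case loss from limiting the number of rounds. Measured in entropy of the common part, it is asymptotically the capacity of the weaker link. (iii) We show that a loss occurs already on the Blackwell channel. Our lower bounds hold for all codes, so they limit every possible improvement of \cite{Bahrami} within its model.

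Our examples draw on common randomness generation, where interaction is known to help \cite{Tyagi,LCV}. The channel in (ii) is a tree version of the pointer-chasing sources of Bafna, Ghazi, Golowich and Sudan \cite{BGGS,GS}. Their lower bounds do not apply to a BC, because the transmitter chooses both observations and can plant pointers at a cost in rate. Our task is to determine that cost.

Section II fixes the model and Section III states the results. Sections IV, V and VI prove Theorems 1, 2 and 3, and Section VII concludes.

\section{Preliminaries and Definitions}
\textit{Notation:} Alphabets are finite and logarithms are to base 2. We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $U^j=(U_1,\dots,U_j)$. Typicality is meant as in \cite{ElGamalKim}.

\vspace{.1cm}
\textit{Definition 1:} A \textit{deterministic BC with cooperating receivers} has an input $X$ and outputs $A$ at receiver 1 and $B$ at receiver 2, both functions of $X$. (In \cite{Bahrami} they are called $Y_{11}$ and $Y_{21}$.) We identify inputs with the same outputs, so that $X=(A,B)$ and $\cX\subseteq\cA\times\cB$. There is a discrete memoryless link of capacity $C_{12}$ from receiver 1 to receiver 2, and an independent one of capacity $C_{21}$ in the other direction.

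\vspace{.1cm}
\textit{Definition 2:} An \textit{$r$-round code} for a memoryless source $(S,T)$ maps $(S^n,T^n)$ to $X^n$. The receivers then talk for $r$ rounds. The \textit{speaker} of round $j$ is receiver 1 for odd $j$ and receiver 2 for even $j$, and the other receiver is the \textit{listener}. The speaker uses its link $n_j$ times, with inputs that depend on everything it has received. Each link is used at most $n$ times in total. Finally, receiver 1 estimates $S^n$ and receiver 2 estimates $T^n$. The source is \textit{$r$-admissible} if the error probability can be made to vanish as $n\to\infty$. For $r=\infty$, the number of rounds may depend on $n$ arbitrarily.

\vspace{.1cm}
We call the codes of \cite{Bahrami} \textit{single-step} codes. Their link inputs depend, causally, only on the sender's own BC outputs. Hence every single-step code is a two-round code. In the other direction, a one-round code can be repeated over many blocks with the link lagging one block behind. This gives a single-step code with an arbitrarily small loss in rate. A conference of $\Gamma$ simultaneous steps, as in \cite{FarsaniYu}, fits into $\Gamma+1$ alternating rounds, so the two conventions agree for $r=\infty$.

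\vspace{.1cm}
\textit{Definition 3:} Let $K$ be the G\'acs--K\"orner common part of $S$ and $T$. The pair is a \textit{Markov source} if $S\to K\to T$ is a Markov chain. Its \textit{profile} is
\[
\bR=(R_0,R_1,R_2)=\big(H(K),H(S|K),H(T|K)\big).
\]
Every nonnegative triple is a profile: take $S=(K,S')$ and $T=(K,T')$ with $K,S',T'$ independent.

\section{Main Results}
Let $O_j$ and $\bar O_j$ be the BC outputs of the speaker and of the listener of round $j$. Thus $(O_j,\bar O_j)$ is $(A,B)$ for odd $j$ and $(B,A)$ for even $j$. Take any distribution $p(u_1,\dots,u_r,x)$ and any $c_1,\dots,c_r\ge0$ with
\[
\sum_{j\text{ odd}}c_j\le C_{12},\qquad \sum_{j\text{ even}}c_j\le C_{21}.
\]
Put $U=U^r$ and $\rho=\rho_1+\dots+\rho_r$, where
{\small\begin{equation}\label{rho}
\rho_j=\min\big\{I(U_j;O_j|U^{j-1}),\ I(U_j;\bar O_j|U^{j-1})+c_j\big\}.
\end{equation}}%
Let $\cR_r=\cR_r(C_{12},C_{21})$ be the set of nonnegative triples that, for some such choice, satisfy
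\begin{align}
R_0&\le\rho,\label{r0}\\
R_0+R_1&\le\rho+H(A|U),\label{r1}\\
R_0+R_2&\le\rho+H(B|U),\label{r2}\\
R_0+R_1+R_2&\le\rho+H(X|U).\label{r3}
\end{align}
Let $\cR_\infty$ be the closure of $\bigcup_r\cR_r$.

\begin{theorem}
Consider a deterministic BC with cooperating receivers, a Markov source with profile $\bR$, and $1\le r\le\infty$.
\begin{enumerate}
\item[(a)] If the source is $r$-admissible, then $\bR\in\cR_r$.
\item[(b)] If $(1+\delta)\bR\in\cR_r$ for some $\delta>0$, then the source is $r$-admissible.
\end{enumerate}
The set $\cR_r$ is compact, and it is the $r$-round capacity region for a common message and two private messages. For finite $r$, it suffices to take $|\mathcal U_j|\le|\cX|+2r+1$.
\end{theorem}

\textit{Proof:} See Section IV.

\vspace{.1cm}
The next theorem compares these regions. Naming the receivers so that $C_{21}\le C_{12}$, part (a) bounds the value of interaction by the capacity of the weaker link.

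\begin{theorem}
(a) For every deterministic BC, if $\bR\in\cR_\infty(C_{12},C_{21})$ and $R_0\ge C_{21}$, then
\[
(R_0-C_{21},R_1,R_2)\in\cR_1(C_{12},0).
\]

(b) For every finite $r$ and $0<\eta<1$, there are a deterministic BC, a number $C>0$ and $\bR\in\cR_\infty(C,C)$ with $R_0\ge C$ such that
\[
\big(R_0-(1-\eta)C,R_1,R_2\big)\notin\cR_r(C,C).
\]

(c) For every finite $r$ there is $\gamma_r>0$ with the following property. For all large $m$ and $C=\lceil (r+1)/2\rceil\log m$, some deterministic BC has
\[
\cR_{r+1}(C,C)\not\subseteq\cR_r(\gamma_rm,\gamma_rm).
\]
\end{theorem}

\textit{Proof:} See Section V.

\vspace{.1cm}
The loss in (b) is additive. The channels that exhibit it have large alphabets, and the source entropies are much larger than $C$. A small example is the Blackwell channel, for which $\cX=\{00,01,10\}$. For $C_{12},C_{21}\le\frac23$, its cut-set bound has the corner point
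\[
\bR^\circ=\big(\log3-\tfrac43+C_{12}+C_{21},\ \tfrac23-C_{12},\ \tfrac23-C_{21}\big).
\]

\begin{theorem}
For the Blackwell channel, $\bR^\circ\in\cR_2$ implies $C_{12}+C_{21}\ge\frac13\log3>0.528$. However, $\bR^\circ\in\cR_3$ for
\[
C_{12}=\tfrac89-\tfrac13\log3,\qquad C_{21}=\tfrac16\log3-\tfrac19,
\]
whose sum is less than $0.514$.
\end{theorem}

\textit{Proof:} See Section VI.

\vspace{.1cm}
Since $\cR_r$ is closed, these separations persist when the triples are multiplied by a factor slightly below 1. By Theorem 1 they are therefore separations between sets of admissible sources. With $r=2$ they apply to all single-step codes.

Three special cases connect the results with earlier work.
\begin{enumerate}
\item \textit{No cooperation:} One layer suffices, with $\rho=\min\{I(U;A),I(U;B)\}$. This is the case solved in \cite{Han,KLS}.
\item \textit{One link:} If $C_{21}=0$, then $\cR_\infty=\cR_1$ by Theorem 2(a), and single-step codes attain this region. The corresponding channel coding problem is treated in \cite{LiangKramer,GPK}.
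\item \textit{Independent sources:} For $R_0=0$ the region is given by the cut-set inequalities $R_1\le H(A)+C_{21}$, $R_2\le H(B)+C_{12}$ and $R_1+R_2\le H(X)$ \cite{LKK}. The last one forces $R_1\le H(A)$ or $R_2\le H(B)$. So each rate pair needs only one of the links, and interaction is useless.
\end{enumerate}

\section{Proof of Theorem 1}
The code is built from standard parts: superposition, partial decode-and-forward and random binning \cite{ElGamalKim}. Let $r$ be finite, let $\bR$ satisfy \eqref{r0}--\eqref{r3}, and fix $0<\theta<1$. We first send three messages at rates $\theta\bR$.

\subsection{Encoding scheme}
\textit{Rate splitting:} Choose nonnegative $R_1'\le\min\{R_1,H(A|U)\}$ and $R_2'\le\min\{R_2,H(B|U)\}$ with $R_1'+R_2'\le H(X|U)$ and with the largest possible sum. As $H(X|U)\le H(A|U)+H(B|U)$, this sum is the least of the four numbers $R_1+R_2$, $H(A|U)+R_2$, $R_1+H(B|U)$ and $H(X|U)$. Hence \eqref{r0}--\eqref{r3} give
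\[
R_0+(R_1-R_1')+(R_2-R_2')\le\rho .
\]
Take a part $l_i$ of rate $\theta R_i'$ from private message $i$. Pack all remaining message bits into indices $m_1,\dots,m_r$ of rates $\theta\rho_1,\dots,\theta\rho_r$. Write $m_j=(m_j',m_j'')$, with rates $\theta\min\{\rho_j,c_j\}$ and $\theta(\rho_j-c_j)^+$.

\textit{Random code:} For each $m^j$, draw $u_j^n(m^j)$ letter by letter from $p(u_j|u^{j-1})$, on top of the codewords indexed by $m^{j-1}$. Independently, assign each sequence of $\cA^n$ to one of $2^{n\theta R_1'}$ bins and each sequence of $\cB^n$ to one of $2^{n\theta R_2'}$ bins, uniformly at random.

\textit{Transmitter:} It sends some $x^n=(a^n,b^n)\in\cX^n$ that is jointly typical with $u_1^n(m^1),\dots,u_r^n(m^r)$ and has $a^n$ in bin $l_1$ and $b^n$ in bin $l_2$.

\subsection{Decoding scheme}
Before round $j$, both receivers have decoded $m^{j-1}$. The speaker finds the unique $m_j$ for which the first $j$ codewords are jointly typical with its BC output. It sends $m_j'$ with a channel code of length $\lfloor nc_j/C\rfloor$, where $C$ is the capacity of its link. Nothing is sent if $c_j=0$. The listener then finds $m_j''$ by the same test on its own BC output. After round $r$, receiver $i$ reads $l_i$ from the bin of its BC output.

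\subsection{Error events}
\begin{enumerate}
\item \textit{Encoding fails.} The selected codewords are jointly typical with high probability. Given this, apply Chebyshev's inequality to the number of suitable $x^n$. Two candidates are dependent only if they share $a^n$ or $b^n$. So the failure probability is at most
{\small\begin{align*}
2^{n\delta'}\big(&2^{n(\theta R_1'-H(A|U))}+2^{n(\theta R_2'-H(B|U))}\\
&+2^{n(\theta R_1'+\theta R_2'-H(X|U))}\big),
\end{align*}}%
where $\delta'$ tends to zero with the typicality parameters. A term whose rate is zero is absent, since a single bin contributes no variance. The other terms vanish because $\theta<1$.
\item \textit{A link makes an error.} Each link code has rate below capacity, so this probability can be made to vanish.
\item \textit{A wrong index passes a test.} Given the first $j-1$ selected codewords, a wrong codeword of layer $j$ is independent of $x^n$. The speaker searches at rate $\theta\rho_j$ and the listener at rate $\theta(\rho_j-c_j)^+$. By \eqref{rho}, each rate is zero or strictly below the corresponding mutual information, so the packing lemma \cite{ElGamalKim} applies.
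\end{enumerate}
These bounds hold for every message triple, and hence for every distribution of the messages.

For part (b), describe $K^n$, then $S^n$ given $K^n$, and $T^n$ given $K^n$, at rates $(1+\delta/2)\bR$. Send the three descriptions with the above code. If $r=\infty$, note first that $(1+\delta)\bR\in\cR_\infty$ puts $(1+\delta/2)\bR$ in some $\cR_{r'}$ with $r'$ finite.

\subsection{Cardinality bounds}
Treat $j=1,\dots,r$ in order. For each $u^{j-1}$, change the distribution of $U_j$ and keep that of $(U_{j+1},\dots,U_r,X)$ given $U^j$. We must preserve $p(x|u^{j-1})$, and the values given $u^{j-1}$ of $H(X|U)$ and of $H(A|U^i)$ and $H(B|U^i)$ for $j\le i\le r$. These are at most $|\cX|+2r$ linear conditions. By Carath\'eodory's theorem, $|\cX|+2r+1$ values of $U_j$ suffice, and we relabel them separately for each $u^{j-1}$. All terms of \eqref{rho}--\eqref{r3} are unchanged. Compactness of $\cR_r$ follows.

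\subsection{Converse}
We single-letterize after every round. The resulting correction terms are the same for both receivers, so they pass through the minimum in \eqref{rho} and telescope. Let $Q_i=(A^{i-1},B_{i+1}^n)$.

\begin{lemma}\label{lem:D}
For every random variable $V$ there is $D(V)\ge0$ such that
{\small\begin{align}
H(A^n|V)&=D(V)+\textstyle\sum_iH(A_i|Q_iV),\label{DA}\\
H(B^n|V)&=D(V)+\textstyle\sum_iH(B_i|Q_iV),\label{DB}\\
H(X^n|V)&\le D(V)+\textstyle\sum_iH(X_i|Q_iV).\label{DX}
\end{align}}
\end{lemma}
\begin{proof}
The Csisz\'ar sum identity \cite{ElGamalKim} states that
{\small\[
\sum_iI(A_i;B_{i+1}^n|A^{i-1}V)=\sum_iI(B_i;A^{i-1}|B_{i+1}^nV).
\]}%
Call this value $D(V)$. The chain rule gives \eqref{DA} and \eqref{DB}. Adding $H(B^n|A^nV)\le\sum_iH(B_i|A_iQ_iV)$ to \eqref{DA} gives \eqref{DX}.
\end{proof}

Take an $r$-round code. Let $\Omega=(S^n,T^n)$, and let $Z_j$ be the link output of round $j$. By Fano's inequality, $H(S^n|A^nZ^r)$ and $H(T^n|B^nZ^r)$ are at most $n\epsilon_n$, where $\epsilon_n\to0$ and $\epsilon_n$ does not depend on $r$. Let $c_j$ be $n_j/n$ times the capacity of the link used in round $j$. The link input of that round is a function of $(O_j^n,Z^{j-1})$, so
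\begin{equation}\label{link}
I(Z_j;\Omega|Z^{j-1})=I(Z_j;O_j^n|Z^{j-1})\le nc_j .
\end{equation}
Put $V_j=Z_j$ for $j<r$ and $V_r=(Z_r,K^n)$. We claim that
\begin{multline}\label{block}
\min\big\{I(V_j;O_j^n|V^{j-1}),\ I(V_j;\bar O_j^n|V^{j-1})+nc_j\big\}\\
\ge I(V_j;\Omega|V^{j-1})-n\epsilon_n\mathbf 1\{j=r\}.
\end{multline}
With $Z_j$ in place of $V_j$, this follows from \eqref{link}, without the last term. Appending $K^n$ in round $r$ adds $H(K^n|Z^r)$ on the right. It adds at least $H(K^n|Z^r)-n\epsilon_n$ to each term on the left, since $K^n$ is a function of $S^n$ and of $T^n$. This proves \eqref{block}.

Let $J$ be uniform on $[n]$ and independent of everything else. Set $X=X_J$, $U_1=(J,Q_J,V_1)$ and $U_j=V_j$ for $j\ge2$. Put $D_0=0$ and $D_j=D(V^j)$. By \eqref{DA},
\[
nH(A|U^j)=H(A^n|V^j)-D_j\qquad(j\ge1),
\]
while $nH(A)\ge H(A^n)$. Therefore, for all $j$,
\[
nI(U_j;A|U^{j-1})\ge I(V_j;A^n|V^{j-1})+D_j-D_{j-1}.
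\]
By \eqref{DB} the same holds for $B$, with the same $D_j$. Combining this with \eqref{block} and summing over $j$, we get
\begin{equation}\label{tele}
n\rho\ge I(V^r;\Omega)+D_r-n\epsilon_n .
\end{equation}
Since $V^r$ contains $K^n$, we have $nH(K)\le I(V^r;\Omega)$. Moreover,
\begin{align*}
nH(S)-n\epsilon_n&\le I(\Omega;A^nV^r)\\
&=I(V^r;\Omega)+H(A^n|V^r)\\
&=I(V^r;\Omega)+D_r+nH(A|U),
\end{align*}
and likewise for $T$ and $B$. In the same way, by \eqref{DX},
\[
nH(S,T)-2n\epsilon_n\le I(V^r;\Omega)+D_r+nH(X|U).
\]
For a Markov source, $H(K)$, $H(S)$, $H(T)$ and $H(S,T)$ are the left sides of \eqref{r0}--\eqref{r3}. By \eqref{tele}, these inequalities hold with $3\epsilon_n$ added on the right. So the triple with entries $(R_i-3\epsilon_n)^+$ lies in $\cR_r$. Letting $n\to\infty$ proves (a), also for $r=\infty$.

For independent messages $M_0,M_1,M_2$, replace $K^n$, $S^n$ and $T^n$ by $M_0$, $(M_0,M_1)$ and $(M_0,M_2)$. \hfill$\square$

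\section{Proof of Theorem 2}
\subsection{Upper bound on the loss}
We record three consequences of \eqref{rho}. Expand $I(U_j;X|U^{j-1})$ by the chain rule, starting with $O_j$ or with $\bar O_j$, and sum over $j$. This gives
{\small\begin{align}
\textstyle\sum_jI(U_j;X|O_jU^{j-1})&\le I(U;X)-\rho,\label{speak}\\
\textstyle\sum_jI(U_j;X|\bar O_jU^{j-1})&\le I(U;X)-\rho+C_{12}+C_{21}.\label{listen}
\end{align}}%
Choosing in every $\rho_j$ the term with $A$, or in every $\rho_j$ the term with $B$, gives
\begin{equation}\label{cut}
\rho\le\min\{I(U;A)+C_{21},\ I(U;B)+C_{12}\}.
\end{equation}
Now use $U$ as a single layer with $c_1=C_{12}$. By \eqref{cut}, this lowers $\rho$ by at most $C_{21}$. The entropies in \eqref{r1}--\eqref{r3} do not change. Part (a) follows, using compactness for the limit points in $\cR_\infty$.

\subsection{The tree channel}
Fix integers $k,m\ge2$ and $\ell\ge1$, and let $M=m^k$. An input consists of tables
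\[
F_t:[m]^{t-1}\to[m]\ \ (t\in[k]),\quad G_1,G_2:[m]^k\to\{0,1\}^\ell .
\]
They define a \textit{path} $P\in[m]^k$ by $P_t=F_t(P^{t-1})$. The alphabet $\cX$ contains all inputs with $G_1(P)=G_2(P)$, and we call this common value the \textit{label} $W$. The outputs are
\[
A=(F_1,F_3,\dots;G_1),\qquad B=(F_2,F_4,\dots;G_2).
\]
Let $2^{\phi_1}$ and $2^{\phi_2}$ be the numbers of choices for the odd and for the even tables $F_t$. Let $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$, and define
\begin{align*}
R_0^*&=\ell+k\log m,\\
R_i^*&=\phi_i-k_i\log m+(M-1)\ell\qquad(i=1,2).
\end{align*}
These rates sum to $\log|\cX|=\phi_1+\phi_2+(2M-1)\ell$. Write $\bR^*(\Delta)=(R_0^*-\Delta,R_1^*,R_2^*)$ and $d=\lceil(k-r)/2\rceil$.

\begin{proposition}\label{prop}
(i) For $1\le r\le k$,
\[
\bR^*(d\log m)\in\cR_r(k_1\log m,k_2\log m).
\]
(ii) Let $1\le r<k$ and $0<\epsilon<1$. There are $\gamma=\gamma(k,\epsilon)>0$ and $\ell_0=\ell_0(k,m,\epsilon)$ such that, for $\ell\ge\ell_0$ and $L\ge\log m$, the condition $\bR^*(\Delta)\in\cR_r(L,L)$ implies
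\[
\Delta\ge(1-\epsilon)\,d\log(m/L)-\gamma .
\]
\end{proposition}

The proposition gives the rest of Theorem 2. By (i), $\bR^*(0)$ is reached in $k$ rounds. For (b), choose $\epsilon$ and an even $k>r$ with $(1-\epsilon)(1-r/k)>1-\eta$. Take $L=C=\frac k2\log m$. As $m\to\infty$, the bound in (ii) is at least $\big((1-\epsilon)(1-r/k)-o(1)\big)C$, which exceeds $(1-\eta)C$. For (c), take $k=r+1$, $\epsilon=\frac12$ and $\Delta=0$. Then (ii) forces $L\ge2^{-2\gamma}m$, so $\gamma_r=2^{-2\gamma-1}$ works.

\textit{Proof of (i):} Let $X$ be uniform. Take $U_j=P_j$ for $j<r$, $U_r=(P_r,\dots,P_k,W)$, and all $c_j=\log m$. Then $\rho_j=\log m$ for $j<r$. The listener of round $r$ holds $d$ of the tables $F_r,\dots,F_k$, and the speaker holds $k-r+1-d\le d+1$ of them. The two mutual informations in $\rho_r$ are thus $\ell+(k-r+1-d)\log m$ and $\ell+d\log m$. Hence $\rho=R_0^*-d\log m$. Given $U$, the outputs are independent with entropies $R_1^*$ and $R_2^*$. \hfill$\square$

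For (ii), we first bound the probability that a short conversation finds the path. We then show that a loss of $\Delta$ yields a short conversation that finds it with probability about $2^{-\Delta}$.

\subsection{Probability of finding the path}
The next lemma follows the round-by-round approach to pointer chasing of Nisan and Wigderson \cite{NW}. We need a polynomially small success probability with the right exponent, for dependent inputs and uniformly in $\ell$.

\begin{lemma}\label{lem:guess}
Let $X$ be uniform on $\cX$ and $1\le r<k$. Consider a deterministic, noiseless $r$-round protocol on $\cA\times\cB$ in which receiver 1 speaks first. Suppose that the product of the sizes of its message sets is at most $2^\tau$, and that its last message contains a guess of $P$. Put $\Lambda=\tau+2k\log m$ and $\lambda=8\Lambda/m$. Then the guess is correct with probability at most $4(k+1)^k\lambda^d$.
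\end{lemma}
\begin{proof}
We may assume $\lambda\le1$. Let $\Pr_0$ and $\mathbb E_0$ refer to independent uniform $A$ and $B$. The true law has the same marginals, and it equals $2^\ell\Pr_0$ on $\cX$.

\textit{Nodes:} A node of level $t$ is a string $v\in[m]^t$, where $0\le t\le k$. We write $v\succeq y$ if $y$ is a prefix of $v$. Among the levels $1,\dots,k$, the odd ones belong to receiver 1 and the even ones to receiver 2. An output of receiver $i$ \textit{agrees} with $v$ if $F_s(v^{s-1})=v_s$ for all levels $s\le t$ of that receiver. It agrees with a labelled leaf $(v,w)\in[m]^k\times\{0,1\}^\ell$ if also $G_i(v)=w$.

The transcript $\Pi_j$ of the first $j$ rounds determines a rectangle $\cA_j\times\cB_j$ of output pairs. Let $\alpha_j(\cdot)$ and $\beta_j(\cdot)$ be the fractions of $\cA_j$ and $\cB_j$ that agree with a node or a labelled leaf. Then $\Pr_0\{P\succeq v|\Pi_j\}=\alpha_j(v)\beta_j(v)$. For odd $j$,
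\begin{equation}\label{mart}
\beta_j=\beta_{j-1},\qquad \mathbb E_0[\alpha_j|\Pi_{j-1}]=\alpha_{j-1}.
\end{equation}
We write all arguments for odd $j$. For even $j$ the receivers change roles.

At time $j$, a node $v$ of odd level with parent $z$ is \textit{heavy} if $\alpha_j(v)>4\alpha_j(z)/m$. For positive even levels we use $\beta_j$. A labelled leaf is \textit{heavy for receiver 1} if $\alpha_j(v,w)>4\cdot2^{-\ell}\alpha_j(v)$, and similarly for receiver 2. Nothing is heavy at time 0. A node $v$ is \textit{regular} at time $j$ if
\[
|\cA_j|\alpha_j(v)\ge2^{-\Lambda}|\cA|\quad\text{and}\quad|\cB_j|\beta_j(v)\ge2^{-\Lambda}|\cB| .
\]
Regularity passes to prefixes and to earlier times.

\textit{Mass of heavy nodes:} Let $y$ be regular at time $j$, and let $t$ be an odd level greater than that of $y$. We claim that
\begin{equation}\label{heavy}
\sum_{v\in[m]^t:\ v\succeq y,\ v\text{ heavy}}\alpha_j(v)\le2\Lambda\,\alpha_j(y).
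\end{equation}
Let $A$ be uniform on the elements of $\cA_j$ that agree with $y$. For $z\succeq y$ of level $t-1$, let $\nu_z$ be the law of $F_t(z)$ given that $A$ agrees with $z$. This event depends only on $F_1,F_3,\dots,F_{t-2}$. By regularity and subadditivity of entropy,
\begin{align*}
\Lambda&\ge\log|\cA|-H(A)\\
&\ge\textstyle\sum_z\big[\log m-H(F_t(z)|F_1,F_3,\dots,F_{t-2})\big]\\
&\ge\sum_{z}\frac{\alpha_j(z)}{\alpha_j(y)}\big[\log m-H(\nu_z)\big].
\end{align*}
For any distribution $\nu$ on $[m]$,
{\small\[
\log m-H(\nu)=\sum_i\big[\nu(i)\log(m\nu(i))-(\nu(i)-\tfrac1m)\log e\big].
\]}%
Every term is nonnegative, and a term with $\nu(i)>4/m$ is at least $(2-\log e)\nu(i)\ge\nu(i)/2$. This proves \eqref{heavy}. With $G_1$ in place of $F_t$, the same argument gives the same bound for the labelled leaves below $y$ that are heavy for receiver 1.

\textit{One round:} Let $f(j,t)$ be the $\Pr_0$-probability that $P^t$ is regular and heavy at time $j$, and put $f(j,0)=1$. Call weights $g(v)$, $v\in[m]^t$, \textit{valid at time $j$} if they are determined by $\Pi_j$ and satisfy the following conditions:
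\begin{itemize}
\item $0\le g(v)\le\alpha_j(v)$, and $g(v)=0$ unless $v$ is regular;
\item $\sum_{v\succeq y}g(v)\le2\Lambda\alpha_j(y)$ for every regular $y$ of level less than $t$.
\end{itemize}
We claim that valid weights satisfy
\begin{equation}\label{step}
\mathbb E_0\sum_vg(v)\beta_j(v)\le\sum_{s=0}^t\lambda^{\lfloor(t-s)/2\rfloor}f(j-1,s).
\end{equation}
Assign each regular $v$ to its longest heavy prefix $y$ on a level of the listener, or to the root if there is none. Then $y$ is regular at times $j$ and $j-1$. Unless it is the root, it is heavy at time $j-1$, by \eqref{mart}.

Let $s$ be the level of $y$. Let $h\ge\lfloor(t-s)/2\rfloor$ be the number of the listener's levels in $\{s+1,\dots,t\}$. Then $\beta_j(v)\le(4/m)^h\beta_{j-1}(y)$. The total weight below $y$ is at most $\alpha_j(y)$ if $h=0$, and at most $2\Lambda\alpha_j(y)$ otherwise. So the nodes assigned to $y$ contribute at most $\lambda^h\alpha_j(y)\beta_{j-1}(y)$. Sum this over the root and all $y$ on the listener's levels that are regular and heavy at time $j-1$. Taking expectations with \eqref{mart} gives \eqref{step}.

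\textit{Induction:} We show that, for all $j$ and $t$,
\begin{equation}\label{ind}
f(j,t)\le(k+1)^j\lambda^{\lceil(t-j)/2\rceil}.
\end{equation}
This is clear if $j=0$ or $t=0$. Assume it for $j-1$. Since
\[
\Big\lfloor\frac{t-s}2\Big\rfloor+\Big\lceil\frac{s-j+1}2\Big\rceil\ge\Big\lceil\frac{t-j}2\Big\rceil,
\]
inequality \eqref{step} gives, for all valid weights,
\begin{equation}\label{valid}
\mathbb E_0\sum_vg(v)\beta_j(v)\le(k+1)^j\lambda^{\lceil(t-j)/2\rceil}.
\end{equation}
If level $t$ belongs to the speaker, let $g=\alpha_j$ on the regular heavy nodes and $g=0$ elsewhere. These weights are valid by \eqref{heavy}, and \eqref{valid} becomes \eqref{ind}. If level $t$ belongs to the listener, then $f(j,t)\le f(j-1,t)$, which also gives \eqref{ind}.

\textit{The true law:} We have
{\small\[
\Pr\{\Pi_j=\pi,P=v,W=w\}=2^\ell\,{\Pr}_0\{\Pi_j=\pi\}\,\alpha_j(v,w)\beta_j(v,w).
\]}%
If $(v,w)$ is not heavy for the listener, this is at most
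\begin{equation}\label{light}
4\,{\Pr}_0\{\Pi_j=\pi\}\,\alpha_j(v,w)\beta_j(v).
\end{equation}
A correct guess implies one of three events.
\begin{enumerate}
\item $P$ is not regular at time $r$. For each value of $(\Pi_r,P)$, this confines $A$ or $B$ to a set of probability less than $2^{-\Lambda}$. The total probability is at most $2\cdot2^\tau m^k2^{-\Lambda}=2m^{-k}\le2\lambda^d$.
\item $P$ is regular at time $r$, and $(P,W)$ first becomes heavy for some receiver at a time $j\le r$. At that time it is heavy for the speaker only. For regular leaves $v$, let $g(v)$ be the sum of $\alpha_j(v,w)$ over the $w$ for which $(v,w)$ is heavy for the speaker. These weights are valid by the version of \eqref{heavy} for labelled leaves. By \eqref{light} and \eqref{valid} with $t=k$, each $j$ contributes at most $4(k+1)^r\lambda^d$.
\item At time $r$, the path is regular and equals the guess, and $(P,W)$ is heavy for neither receiver. Let $g=\alpha_r$ on the guessed leaf if it is regular, and $g=0$ elsewhere. These weights are valid, so the probability is again at most $4(k+1)^r\lambda^d$.
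\end{enumerate}
The sum is at most $\big(2+4(r+1)(k+1)^r\big)\lambda^d\le4(k+1)^k\lambda^d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}(ii)}
Let $p(u^r,x)$ and $c_1,\dots,c_r$ witness $\bR^*(\Delta)\in\cR_r(L,L)$. Inequality \eqref{r3} reads
\begin{equation}\label{budget}
\big[\log|\cX|-H(X)\big]+\big[I(U;X)-\rho\big]\le\Delta .
\end{equation}
Both brackets are nonnegative, so $\Delta\ge0$. We may assume $L\le m$ and $\Delta\le k\log m$, since otherwise there is nothing to prove. Then $\rho\ge\ell$ by \eqref{r0}.

\textit{Step 1: each receiver can find $P$ from $U$.} In this step, the constants in $O(\cdot)$ depend only on $k$ and $m$. By \eqref{cut} and \eqref{budget}, $I(U;X|A)\le\Delta+L$. Since $H(A)\le\phi_1+M\ell$,
\begin{align}
H(X|AU)&=H(X)-H(A)-I(U;X|A)\nonumber\\
&\ge(M-1)\ell-O(1).\label{large}
\end{align}
The same bound holds for $H(X|BU)$. Also,
\[
H(X|U)\le\log|\cX|-\rho\le(2M-2)\ell+O(1).
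\]
Hence
\begin{equation}\label{cmi}
I(A;B|U)=H(X|U)-H(X|AU)-H(X|BU)
\end{equation}
is $O(1)$. Given $P$, the label is a function of each output. Therefore
\begin{align*}
H(W|U)&\le H(P)+I(A;B|UP)\\
&\le2H(P)+I(A;B|U)=O(1).
\end{align*}
Let $\mathcal L(u)=\{w:p(w|u)\ge2^{-\ell/2}\}$, a set of size at most $2^{\ell/2}$. By Markov's inequality, $\Pr\{W\notin\mathcal L(U)\}=O(1/\ell)$.

Let $E$ be the event that $G_1(v)\in\mathcal L(U)$ for some $v\ne P$. Given $B$, $U$ and the odd tables $F_t$, there are $2^{(M-1)\ell}$ possible inputs. At most a fraction $M2^{-\ell/2}$ of them lie in $E$. Thus
{\small\[
H(X|BU)\le\phi_1+1+\log M+(M-1)\ell-\Pr(E)\,\ell/2 .
\]}%
By \eqref{large} for $B$, we get $\Pr(E)=O(1/\ell)$. The same holds for $G_2$. So, with probability $1-O(1/\ell)$, the path is the only leaf $v$ with $G_i(v)\in\mathcal L(U)$. For $\ell\ge\ell_0$, the last speaker thus has an estimate $\hat P(O_r,U)$ with error probability at most $\epsilon/2$.

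\textit{Step 2: removing the transmitter.} Write
\[
\mu_j=p(u_j|o_j,u^{j-1}),\qquad\bar\mu_j=p(u_j|\bar o_j,u^{j-1}),
\]
and $p_j=p(u_j|x,u^{j-1})$. Where the conditioning has probability zero, choose arbitrary distributions. Let $q(x,u^r)=|\cX|^{-1}\prod_j\mu_j$. Under $q$ the input is uniform, and each speaker draws $U_j$ from its own output and the past. By \eqref{speak} and \eqref{budget},
{\small\[
D(p\|q)=\log|\cX|-H(X)+\sum_jI(U_j;X|O_jU^{j-1})\le\Delta .
\]}%
Under $p$, the ratios $\mu_j/p_j$ and $\bar\mu_j/p_j$ have mean at most 1. Since $(\log z)^+\le\log(1+z)$, the positive parts of their logarithms also have mean at most 1. The mean of $\log(p_j/\bar\mu_j)$ is $I(U_j;X|\bar O_jU^{j-1})$. So \eqref{listen} and \eqref{budget} give
\[
\mathbb E_p\sum_j\big(\log(\mu_j/\bar\mu_j)\big)^+\le\Delta+2L+2r\le3kL .
\]
Put $\kappa=6kL/\epsilon$. Let $\mathcal G$ be the set of $(x,u^r)$ for which $\hat P=P$ and $\mu_j\le2^\kappa\bar\mu_j$ for all $j$. By Step 1 and Markov's inequality, $p(\mathcal G)\ge1-\epsilon$. The data processing inequality then gives
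\begin{equation}\label{dp}
\Delta\ge(1-\epsilon)\log\big(1/q(\mathcal G)\big)-1 .
\end{equation}

\textit{Step 3: shortening the messages.} We use a one-message form of the sampling method of Braverman and Rao \cite{BR}. Let $N=2^{\lceil\kappa\rceil+1}$. In round $j$, the receivers share a fresh i.i.d.\ sequence of points $(u,\xi,\chi)$, uniform on $\mathcal U_j\times[0,1]\times[N]$. The speaker selects the first point with $\xi\le\mu_j(u)$ and sends its tag $\chi$. The listener selects the first point with this tag and $\xi\le2^\kappa\bar\mu_j(u)$. Each takes the selected $u$ as its copy of $u_j$.

The speaker's $u$ has law $\mu_j$. Suppose that it satisfies $\mu_j(u)\le2^\kappa\bar\mu_j(u)$. Then the listener can fail only by selecting an earlier point. The earlier points are independent of the selected one. The speaker accepts each point with probability $1/|\mathcal U_j|$, and the event $\xi\le2^\kappa\bar\mu_j(u)$ has probability at most $2^\kappa/|\mathcal U_j|$. So the expected number of earlier points that pass the listener's test is at most $2^\kappa/N\le\frac12$.

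Hence, on input $x$ and for each $(x,u^r)\in\mathcal G$, both receivers obtain $u^r$ with probability at least $2^{-r}\prod_j\mu_j$. Let the last speaker append $\hat P$ to its message, and fix the best value of the shared randomness. We obtain a protocol as in Lemma \ref{lem:guess}, with $\tau=r(\kappa+2)+k\log m$, that succeeds with probability at least $2^{-r}q(\mathcal G)$. Here $\Lambda\le(6k^2/\epsilon+5k)L$, so
\[
q(\mathcal G)\le2^{r+2}(k+1)^k\big(8(6k^2/\epsilon+5k)L/m\big)^d .
\]
Substituting this into \eqref{dp} proves (ii). \hfill$\square$

\section{Proof of Theorem 3}
\subsection{Two rounds}
Suppose that $\bR^\circ\in\cR_2$. The entries of $\bR^\circ$ sum to $\log3$. By \eqref{r3} and \eqref{speak}, $X$ is uniform, $\rho=I(U;X)$, and
\[
p(u_1,u_2|x)=p(u_1|a)\,p(u_2|b,u_1).
\]
By \eqref{r0}, $H(X|U)\le\frac43-C_{12}-C_{21}$. By \eqref{cut}, $H(X|AU)\ge\frac23-C_{21}$ and $H(X|BU)\ge\frac23-C_{12}$. The identity \eqref{cmi} now gives
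\begin{equation}\label{bw}
I(A;B|U)=0,\qquad H(X|U)=\tfrac43-C_{12}-C_{21}.
\end{equation}
Since $11\notin\cX$, no value of $U$ is compatible with both $01$ and $10$.

Fix $u_1$, and let $z=p(u_1|A=0)$ and $y=p(u_1|A=1)$. Jointly with $u_1$, the inputs $00,01,10$ have probabilities $z/3,z/3,y/3$. If $y=0$, this $u_1$ contributes at most $2z$ to $3H(X|U)$. If $z=0$, it contributes nothing. Otherwise, every $u_2$ that is possible for $B=0$ is compatible with $10$, and so excludes $01$. Then $U_2$ reveals $B$ and leaves the odds between $00$ and $10$ unchanged. By Gibbs' inequality, the contribution is
\[
z\log\frac{z+y}z+y\log\frac{z+y}y\le2z+y\log\frac43 .
\]
Summing over $u_1$ gives $3H(X|U)\le4-\log3$. By \eqref{bw}, $C_{12}+C_{21}\ge\frac13\log3$.

\subsection{Three rounds}
We use gradual disclosure, as in the protocols for the AND function in \cite{MaIshwar,BGPW}. Let $X$ be uniform. If $A=0$, then $U_1$ says ``stop'' with probability $\frac12$. If there was no stop and $B=0$, then $U_2$ says ``stop'' with probability $\frac23$. If there was still no stop, then $U_3=A$. In all other cases the variables take a blank value.

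There are four outcomes. Their joint probabilities with the inputs $00,01,10$, multiplied by 3, are
\[
(\tfrac12,\tfrac12,0),\quad(\tfrac13,0,\tfrac23),\quad(\tfrac16,\tfrac12,0),\quad(0,0,\tfrac13).
\]
Thus $A$ and $B$ are independent given $U$, and
\begin{align*}
H(A|U)&=\tfrac13\log3-\tfrac29=\tfrac23-C_{12},\\
H(B|U)&=\tfrac79-\tfrac16\log3=\tfrac23-C_{21}.
\end{align*}
Take $c_j=I(U_j;X|\bar O_jU^{j-1})$. Since $I(U_j;X|O_jU^{j-1})=0$ for all $j$, we get $\rho=I(U;X)$. For the same reason, the $c_j$ with odd $j$ sum to $I(U;X|B)=C_{12}$, and those with even $j$ sum to $I(U;X|A)=C_{21}$. So $\bR^\circ$ satisfies \eqref{r0}--\eqref{r3} with equality. \hfill$\square$

\section{Conclusion}
For Markov sources and deterministic BCs, we found the admissible region, up to its boundary, for each number of alternating rounds of receiver cooperation. Single-step cooperation loses nothing for independent sources. With a common part, it can lose nearly the whole capacity of the weaker link, and so can any fixed number of rounds. When both links are present, our results place the single-step region between $\cR_1$ and $\cR_2$ but do not determine it. Noisy BCs and general source pairs are not covered.

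\end{document}
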